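\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Exact convergence rates of kernel-based Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakano showed that the Schr\"odinger bridge problem is the limit of McKean--Vlasov control problems in which the terminal constraint is replaced by $\lambda$ times a squared maximum mean discrepancy. We determine the leading term of the error, including its constant. We treat Brownian priors with a bounded gradient drift, and a class of initial laws containing the Gaussian and the compactly supported ones. For Mat\'ern-type kernels and smooth targets, the leading term of the gap between the optimal values is an explicit multiple of $\lambda^{-(\beta-d-2)/(\beta+2)}$ if the target density decays like $|y|^{-\beta}$, and of $\lambda^{-1}(\log\lambda)^{(d+2\max\{\alpha,2\})/\alpha}$ if it decays like $\exp(-|y|^\alpha)$. No admissible kernel with the same integral does better. For the Gaussian kernel and Gaussian location mixtures we prove a dichotomy. If the Schr\"odinger potential is quadratic, the same law holds with another explicit constant. Otherwise the gap is $\exp(-\Theta(\sqrt{\log\lambda}))$.
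\end{abstract}

\section{Introduction}\label{sec:1}

Let $P$ be the law on $\mathbb{W}^d=C([0,1],\R^d)$ of a diffusion process with initial distribution $\mu_0$, and let $\mu_1$ be another probability measure on $\R^d$. Write $Q_t$ for the time-$t$ marginal of a law $Q$ on $\mathbb{W}^d$, and $H(Q|P)$ for the relative entropy. The Schr\"odinger bridge problem is
\begin{equation}\tag{S}
 H^*:=\inf\{H(Q|P):\ Q_0=\mu_0,\ Q_1=\mu_1\}.
\end{equation}
This paper is about the error made when (S) is replaced by the control problem
\begin{equation}\tag{C$_\lambda$}
 J_\lambda^*:=\inf_u J_\lambda(u),\qquad
 J_\lambda(u):=\mathbb{E}_{\mathbb{Q}^u}\int_0^1|u(t,X_t)|^2dt+\lambda\,\gamma(Q^u_1,\mu_1)^2 .
\end{equation}
Here $Q^u$ is the law of the diffusion steered by the feedback $u$, and $\gamma$ is the maximum mean discrepancy (MMD) of a kernel $K(x,y)=\Phi(x-y)$.

The problem (S) describes the large deviations of a cloud of independent particles (F\"ollmer \cite{Fo}), and it is equivalent to a minimum energy control problem (Dai Pra \cite{DP}). See L\'eonard \cite{Le} for a survey and De Bortoli et al.\ \cite{DB} for its use in generative modeling. The problem (C$_\lambda$) was introduced by Nakano \cite{Na} as the basis of a neural SDE method. His main theorem \cite[Theorem 3.1]{Na} says that, along asymptotically optimal controls,
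\begin{equation}\label{eq:Na}
 J_\lambda(u)\to 2H^*,\qquad \sqrt\lambda\,\gamma(Q_1^u,\mu_1)\to0,\qquad\lambda\to\infty .
\end{equation}
It gives no rate for the gap
\[
 \Delta_\lambda:=2H^*-J^*_\lambda .
\]
The extension to mean-field games in \cite{Na2} bounds the terminal MMD by $O(\lambda^{-1/2})$.

More is known for other penalties. Garg et al.\ \cite{GZZ} solve the problem with a relative entropy penalty, and Hern\'andez and Tangpi \cite{HT} use penalization for mean-field bridges. Ma et al.\ \cite{MTX} obtain the rate $1/\lambda$ for penalties that dominate the pointwise difference of the densities, a property the MMD does not have. Boutayeb and Missaoui \cite{BM} obtain a value gap $O(1/\lambda)$ for a Sinkhorn penalty on the torus, under a source condition of the kind used by Burger and Osher \cite{BO}. For (C$_\lambda$), the source condition asks that the Schr\"odinger potential belong, up to a constant, to the Hilbert space of the kernel. The potential must then be bounded, which fails even for Gaussian marginals and a Brownian prior, unless $\mu_1=P_1$. Jiang et al.\ \cite{JXZ} find the exact divergence of the value for transport penalties and discrete marginals, a situation in which $H^*=\infty$.

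Our aim is to find the true asymptotics of $\Delta_\lambda$ on $\R^d$, with no source condition. Put $\kappa=\int\Phi$. Theorem \ref{thm:main} shows that, for Mat\'ern-type kernels and a smooth target density $\rho_1$,
\[
 \Delta_\lambda=(\cC+o(1))\times
 \begin{cases}
 (\kappa\lambda)^{-\frac{\beta-d-2}{\beta+2}},&\rho_1(y)\text{ decays like }|y|^{-\beta},\\[3pt]
 (\kappa\lambda)^{-1}(\log\lambda)^{\frac{d+2\max\{\alpha,2\}}{\alpha}},&\rho_1(y)\text{ decays like }e^{-|y|^\alpha}.
 \end{cases}
\]
The constant $\cC$ is computed from the tails of $\mu_0$ and $\mu_1$ alone. It is positive except in one degenerate case, so the rate $1/\lambda$ is in general not attained. The lower bound holds for every kernel admitted in \cite{Na} and needs no smoothness. We also obtain the exact asymptotics of the terminal MMD. In the second case it is $\lambda^{-1}$ times a power of $\log\lambda$, compared with $o(\lambda^{-1/2})$ in \eqref{eq:Na}.

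Theorem \ref{thm:gauss} treats the Gaussian kernel, which behaves differently. For the bimodal test problem of \cite{Na}, the gap with the Gaussian kernel used there decays more slowly than every power of $\lambda$. With any Mat\'ern kernel it is asymptotic to $(\frac43-\frac45\,2^{2/3})(\log\lambda)^{5/2}/(\kappa\lambda)$.

These two theorems assume more than \cite{Na} about the prior and the tails, although $\mu_0$ may now be singular. A tail condition cannot be avoided, since the exponent above tends to zero as $\beta\downarrow d+2$. Our starting point, Proposition \ref{prop:dual}, holds in the full generality of \cite{Na} and recovers \eqref{eq:Na}, with convergence in total variation. Its ingredients are known: the duality is that of regularized maximum entropy \cite{AS} and of MMD-regularized divergences \cite{GAG,SNRS}, and a similar verification identity appears in \cite{BM}. The new part is the asymptotic solution of the dual problem, which turns into an obstacle problem after rescaling.

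Section \ref{sec:2} contains two facts on kernel norms. The main results are stated in Section \ref{sec:3} and illustrated in Section \ref{sec:4}. Section \ref{sec:5} gives their proofs.

We use the following notation. $B_t$ is the centered ball of radius $t$, $\widehat f(\xi)=\int e^{-i\xi\cdot y}f(y)dy$, and $\phi^*(y)=\sup_x\{x\cdot y-\phi(x)\}$. Homogeneous always means positively homogeneous. We put $L=\log\lambda$, and asymptotic estimates are meant for large $\lambda$. The letter $C$ denotes positive constants that do not depend on $\lambda$ and may change from line to line.

\section{Kernel norms at large scales}\label{sec:2}

As in \cite{Na}, we assume:
\begin{enumerate}
\item[(A1)] $K(x,y)=\Phi(x-y)$, where $\Phi$ is even, continuous and integrable, and $\widehat\Phi$ is positive and integrable.
\end{enumerate}
The reproducing kernel Hilbert space $\cH$ of $K$ consists of the continuous $f\in L^2(\R^d)$ with
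\[
 \|f\|^2=(2\pi)^{-d}\int|\widehat f(\xi)|^2\,\widehat\Phi(\xi)^{-1}d\xi<\infty
\]
(see \cite[Theorem 10.12]{We}). With $K_y=K(\cdot,y)$ we have $f(y)=\langle f,K_y\rangle$, so $\|f\|_\infty\le\Phi(0)^{1/2}\|f\|$. The MMD is $\gamma(\mu,\nu)=\|\Phi*(\mu-\nu)\|$. It metrizes weak convergence \cite[Proposition 2.1]{Na}. Recall that $\kappa=\widehat\Phi(0)$.

On slowly varying functions, the norm depends on the kernel only through $\kappa$. For the upper bound we need, for some integer $s\ge1$,
\begin{equation}\label{eq:matern}
 \widehat\Phi(\xi)\ge C^{-1}(1+|\xi|^2)^{-s},\qquad\xi\in\R^d .
\end{equation}
Every Mat\'ern kernel satisfies this condition.

\begin{prop}\label{prop:norm}
Suppose that $(A1)$ holds. Let $R\to\infty$ along a sequence, let $f_R\in L^2(\R^d)$ be continuous, and put $F_R=f_R(R\,\cdot)$.
\begin{enumerate}
\item[(i)] If $R^{-d}\|f_R\|^2$ is bounded, then $F_R$ is bounded in $L^2$. If moreover $F_R\to F$ weakly, then $\liminf\kappa R^{-d}\|f_R\|^2\ge\int F^2$.
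\item[(ii)] If \eqref{eq:matern} holds, $F_R\to F$ in $L^2$ and $R^{-d}\int|\nabla^sf_R|^2\to0$, then $\kappa R^{-d}\|f_R\|^2\to\int F^2$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $R^{-d}\|f_R\|^2=(2\pi)^{-d}\int|\widehat F_R(\xi)|^2\widehat\Phi(\xi/R)^{-1}d\xi$. The function $\widehat\Phi(\cdot/R)$ is uniformly bounded and tends to $\kappa$ locally uniformly. Restricting the integral to balls and using weak lower semicontinuity gives (i). Under \eqref{eq:matern}, for each $\eps>0$ there is $C_\eps$ with $\widehat\Phi(\xi)^{-1}\le\kappa^{-1}+\eps+C_\eps|\xi|^{2s}$. Together with (i) this gives (ii).
\end{proof}

The Gaussian kernel $\Phi(y)=e^{-\tau|y|^2}$, $\tau>0$, does not satisfy \eqref{eq:matern}. For it we use a localization property. Let $\Sigma$ be a positive definite matrix with eigenvalues $\Sigma_j$, and let $y_j$ be the coordinates in an orthonormal eigenbasis. Put
\begin{equation}\label{eq:Ntilde}
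 \widetilde N(y)^2=\sum_{j=1}^d\frac{2\tau}{\varsigma_j}\log\Big(\frac{\varsigma_j+1}{\varsigma_j-1}\Big)y_j^2,\qquad\varsigma_j=\sqrt{1+8\tau\Sigma_j}.
\end{equation}
Since $2\log t<t-1/t$ for $t>1$, we have $\widetilde N(y)^2<\frac12y\cdot\Sigma^{-1}y$ for $y\ne0$. Let $T$ be the self-adjoint operator on $\cH$ with $\langle Tf,f\rangle=\int f^2d\cN(0,\Sigma)$, and let $\Pi_t$ be its spectral projection for $[e^{-t},\infty)$.

\begin{prop}\label{prop:loc}
Let $\Phi(y)=e^{-\tau|y|^2}$ and $0<\delta<1$. There is $C$ such that, for all $t>0$,
\begin{align*}
 \|\Pi_tK_y\|&\le Ce^{-|y|^2/C}&&\text{if }\widetilde N(y)^2\ge(1+\delta)t,\\
 \|(1-\Pi_t)K_y\|&\le Ce^{-t/C}&&\text{if }\widetilde N(y)^2\le(1-\delta)t .
\end{align*}
\end{prop}
\begin{proof}
First let $d=1$, and put $\varrho=(\varsigma-1)/(\varsigma+1)$ and $z=y\sqrt{\varsigma/(2\Sigma)}$. By the classical diagonalization of the Gaussian kernel \cite[Section 4.3.1]{RW}, $T$ has the eigenvalues $(1-\varrho)\varrho^n$, $n\ge0$, with an orthonormal basis of eigenfunctions satisfying
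\[
 e_n(y)^2=\sqrt{1-\varrho^2}\,\frac{\varrho^n}{2^nn!}\,\mathrm H_n(z)^2e^{-2\varrho z^2/(1+\varrho)} .
\]
Here $\mathrm H_n$ are the Hermite polynomials. Mehler's formula $\sum_nx^n\mathrm H_n(z)^2/(2^nn!)=(1-x^2)^{-1/2}e^{2xz^2/(1+x)}$ gives, for $|\theta|\le1/2$,
\[
 \|T^{\theta/2}K_y\|^2\le C\exp\Big\{2z^2\Big(\frac{\varrho^{1+\theta}}{1+\varrho^{1+\theta}}-\frac{\varrho}{1+\varrho}\Big)\Big\}
 \le C\exp\{-\theta\widetilde N(y)^2+C\theta^2|y|^2\}.
\]
The last bound extends to all $d$ by taking tensor products. Now fix a small $\theta>0$, and use $\|\Pi_tK_y\|^2\le e^{\theta t}\|T^{\theta/2}K_y\|^2$ and $\|(1-\Pi_t)K_y\|^2\le e^{-\theta t}\|T^{-\theta/2}K_y\|^2$.
\end{proof}

\section{The error of kernel-based approximate bridges}\label{sec:3}

\subsection{Reduction to an approximation problem}

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. Let $P$ be the law of the solution of
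\[
 dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_0\sim\mu_0 .
\]
The next condition is implied by the hypotheses of \cite[Theorem 3.1]{Na}.
\begin{enumerate}
\item[(A2)] The Borel functions $b,\sigma$ are bounded and Lipschitz in $x$, uniformly in $t$. The matrix $\sigma\sigma^{\mathsf T}$ is uniformly continuous and uniformly positive definite. Moreover $H^*<\infty$.
\end{enumerate}
Then (S) has a unique solution $P^*$. Following \cite{Na}, the infimum in (C$_\lambda$) is over the set $\mathcal U$ of Borel feedbacks $u$, continuous on $[0,1)\times\R^d$, such that $\int_0^1|u(t,X_t)|^2dt<\infty$ a.s.\ and
\[
 \frac{d\mathbb Q^u}{d\mathbb P}=\exp\Big(\int_0^1u(t,X_t)\cdot dW_t-\frac12\int_0^1|u(t,X_t)|^2dt\Big)
\]
has mean one. The law of $X$ under $\mathbb Q^u$ is $Q^u$.

For bounded continuous $f$, let $h_f(t,x)=\mathbb E[e^{f(X_1^{t,x})}]$, where $X^{t,x}$ starts from $x$ at time $t$. Define $P^f$ by $dP^f/dP=e^{f(X_1)}/h_f(0,X_0)$, and put
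\[
 D(f):=H(P^*|P^f)=H^*-\int f\,d\mu_1+\int\log h_f(0,\cdot)\,d\mu_0 .
\]

\begin{prop}\label{prop:dual}
Suppose that $(A1)$ and $(A2)$ hold. Then
\begin{equation}\label{eq:dual}
 \Delta_\lambda=\min_{f\in\cH}\big\{2D(f)+\lambda^{-1}\|f\|^2\big\}.
\end{equation}
The minimizer $f_\lambda$ is unique. The feedback $u_\lambda=\sigma^{\mathsf T}\nabla\log h_{f_\lambda}$ is optimal for $(\mathrm C_\lambda)$, and its law is $P^\lambda:=P^{f_\lambda}$. With $D_\lambda=H(P^*|P^\lambda)$ and $\gamma_\lambda=\gamma(P_1^\lambda,\mu_1)$,
\begin{equation}\label{eq:split}
 \Delta_\lambda=2D_\lambda+\lambda\gamma_\lambda^2\longrightarrow0,\qquad\lambda\to\infty .
\end{equation}
If $u\in\mathcal U$ and $J_\lambda(u)\le J_\lambda^*+\eps$, then
\begin{equation}\label{eq:near}
 \sqrt\lambda\,|\gamma(Q_1^u,\mu_1)-\gamma_\lambda|\le\sqrt\eps,\qquad
 \sup_E|Q^u(E)-P^*(E)|\le\tfrac12\big(\sqrt\eps+\sqrt{\Delta_\lambda}\big).
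\end{equation}
\end{prop}

\subsection{Exact rates}

We now impose conditions on the prior and on the tails.
\begin{enumerate}
\item[(A3)] $\sigma$ is the identity matrix and $b=\nabla U$, where $U:\R^d\to\R$ is smooth with bounded derivatives of every order $\ge1$.
\item[(A4)] Either $\mu_0$ has bounded support, or it has a density $e^{-U_0-U_1}$, where $U_0:\R^d\to\R$ is strongly convex, $U_1$ is Lipschitz, and $I(x):=\lim_{t\to\infty}t^{-2}U_0(tx)$ exists and is finite. In the first case we put $I(0)=0$ and $I=\infty$ elsewhere.
\item[(A5)] $\mu_1$ has a continuous positive density $\rho_1=e^{-V}$. There is a continuous $1$-homogeneous function $N$, positive away from $0$, such that one of the following holds as $|y|\to\infty$:
\[
 \text{(Pow)}\quad\rho_1(y)\sim N(y)^{-\beta},\ \ \beta>d+2;\qquad\qquad
 \text{(Exp)}\quad V(y)\sim N(y)^\alpha,\ \ \alpha>0 .
\]
\end{enumerate}
These conditions imply (A2). A constant scalar noise level can be removed by rescaling space. Define
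\[
 (R,q,\vartheta)=
 \begin{cases}\big((\kappa\lambda)^{1/(\beta+2)},\,2,\,\frac{d+4}{\beta+2}\big)&\text{in case (Pow)},\\[2pt]
 \big(L^{1/\alpha},\,\max\{\alpha,2\},\,0\big)&\text{in case (Exp)},\end{cases}
 \qquad\omega_\lambda=\frac{R^{d+2q}}{\kappa\lambda}.
\]
Put $\Gamma=\{N<1\}$. The constant $\cC$ is defined as follows.

\emph{Power tails.} In case (Pow), put $G(y)=|y|^2/2$ and
\[
 \cC=\inf_{c\in\R}\int_{\R^d}\big\{(G-c)^2-(G-c-N^{-\beta})_+^2\big\}dy .
\]

\emph{The case $\alpha\le2$.} Put
\begin{equation}\label{eq:C}
 \cC=\cC(\Gamma):=\inf_{c\in\R}\Big\{\int_\Gamma(G-c)^2dy+\int_{\Gamma^c}(c-A)_+^2dy\Big\}.
\end{equation}
If $\alpha<2$, then $G(y)=A(y)=|y|^2/2$. If $\alpha=2$, the tails of the two marginals interact. Let $(\Xi,\Psi)$ be the pair of nonnegative continuous $2$-homogeneous functions with
\begin{equation}\label{eq:system}
 \Xi=(N^2+\Psi)^*,\qquad\Psi=(I+\Xi)^* .
\end{equation}
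It exists and is unique by Lemma \ref{lem:pot}. Then $G(y)=|y|^2/2-N(y)^2-\Psi(y)$ and
\begin{equation}\label{eq:A}
 A(y)=\tfrac12|y|^2-1-\Psi_1(y),\qquad\Psi_1(y)=\max_{I(x)\le1}\{x\cdot y-I(x)-\Xi(x)\}.
\end{equation}
If $\mu_0$ has bounded support, simply $\Psi=\Psi_1=0$.

\emph{The case $\alpha>2$.} Put $G=-N^\alpha$ and
\[
 \cC=\int_\Gamma(c_0-N^\alpha)^2dy,\qquad c_0=\max\Big\{1,\max_{I(x)\le1}\tfrac12|x|^2\Big\}.
\]

In all cases $\cC>0$ unless $G\equiv0$. By \eqref{eq:system}, $G\equiv0$ forces $\alpha=2$ and $N(y)^2=\inf_x\{I(x)+|x-y|^2/2\}$. This is the situation in which the uncontrolled process already produces the tail of $\mu_1$ on the logarithmic scale.

For the upper bound we also assume:
\begin{enumerate}
\item[(A6)] \eqref{eq:matern} holds, $V\in C^s(\R^d)$, and $|\nabla^jV(y)|=o(|y|^q)$ as $|y|\to\infty$ for $1\le j\le s$.
\end{enumerate}
We can now state the main result.

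\begin{thm}\label{thm:main}
Suppose that $(A1)$ and $(A3)$--$(A5)$ hold. Then
\[
 \liminf_{\lambda\to\infty}\Delta_\lambda/\omega_\lambda\ge\cC .
\]
If $(A6)$ also holds, then as $\lambda\to\infty$,
\begin{equation}\label{eq:main}
 \frac{2H^*-J_\lambda^*}{\omega_\lambda}\to\cC,\qquad
 \frac{\lambda\gamma_\lambda^2}{\omega_\lambda}\to(1-\vartheta)\,\cC,\qquad
 \frac{2H(P^*|P^\lambda)}{\omega_\lambda}\to\vartheta\,\cC .
\end{equation}
The first two limits remain true for $J_\lambda(u)$ and $\gamma(Q^u_1,\mu_1)$ along any controls $u\in\mathcal U$ with $J_\lambda(u)\le J_\lambda^*+o(\omega_\lambda)$.
\end{thm}

\subsection{The Gaussian kernel}

Under (A3)--(A5) we have $dP^*/dP=e^{g(X_1)}/h(X_0)$ with a continuous function $g$, the terminal \emph{Schr\"odinger potential} (see Section \ref{sec:pot}). Gaussian kernel spaces are known to approximate functions of finite smoothness very slowly (Smale and Zhou \cite{SZ}). In the next theorem $g$ is real analytic, and yet a polynomial rate occurs only when $g$ is quadratic.

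\begin{thm}\label{thm:gauss}
Let $\Phi(y)=e^{-\tau|y|^2}$. Suppose that $(A3)$ holds with $U=0$, that $(A4)$ holds, and that $\mu_1=\cN(0,\Sigma)*\nu$ for a probability measure $\nu$ with bounded support. Thus $\alpha=2$, $N(y)^2=\frac12y\cdot\Sigma^{-1}y$ and $\omega_\lambda=L^{2+d/2}/(\kappa\lambda)$.
\begin{enumerate}
\item[(i)] If $g$ is a polynomial of degree at most two, then all conclusions of Theorem $\ref{thm:main}$ hold with $\cC$ replaced by $\cC(\widetilde\Gamma)$. Here $\widetilde\Gamma=\{\widetilde N<1\}\supset\Gamma$ is given by \eqref{eq:Ntilde}, and the functions $G,A$ in \eqref{eq:C} are unchanged.
\item[(ii)] Otherwise there is $C$ such that, for large $\lambda$,
\[
 e^{-C\sqrt{\log\lambda}}\le2H(P^*|P^\lambda)\le\Delta_\lambda\le e^{-\sqrt{\log\lambda}/C}.
\]
\end{enumerate}
\end{thm}

Case (i) occurs when $\mu_1$ is Gaussian and $\mu_0$ is a Dirac measure or a nondegenerate Gaussian measure (see, e.g., \cite{ADM}). The three results of this section are proved in Section \ref{sec:5}.

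\section{Examples}\label{sec:4}

\subsection{A point source and a bimodal target}

The first experiment in \cite{Na} has $d=1$, $U=0$, $\mu_0=\delta_0$ and $\rho_1(y)\propto e^{-(y+1)^2}+e^{-(y-1)^2}$. Up to a constant, $g(y)=-y^2/2+\log\cosh2y$. For the Gaussian kernel, Theorem \ref{thm:gauss}(ii) therefore applies, whatever the bandwidth. Since $\Delta_\lambda-\Delta_{2\lambda}=J^*_{2\lambda}-J^*_\lambda\le\lambda\gamma_\lambda^2$, a dyadic summation shows that $\gamma_\lambda$ is not $O(\lambda^{-1/2-\eps})$ for any $\eps>0$.

For a Mat\'ern kernel, Theorem \ref{thm:main} applies with $\Gamma=(-1,1)$, $G=-y^2/2$ and $A=y^2/2-1$. For $c=t^2/2-1$ with $t\ge1$, the derivative in $c$ of the convex function in \eqref{eq:C} is $\frac43(t^3-2)$. Evaluating the function at $t=2^{1/3}$ gives
\[
 \Delta_\lambda\sim\cC\,\frac{(\log\lambda)^{5/2}}{\kappa\lambda},\qquad
 \gamma_\lambda\sim\sqrt{\frac{\cC}{\kappa}}\,\frac{(\log\lambda)^{5/4}}{\lambda},\qquad
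 \cC=\frac43-\frac45\,2^{2/3}\approx0.0634 .
\]

\subsection{Heavy and light tails}

Take a Mat\'ern kernel, and let $\mu_0$ be Gaussian with covariance $\sigma_0^2$ times the identity.

For a Student target with $n>2$ degrees of freedom, $\Delta_\lambda$, $\lambda\gamma_\lambda^2$ and $H(P^*|P^\lambda)$ are all asymptotic to positive multiples of $\lambda^{-(n-2)/(n+d+2)}$. These marginals satisfy the hypotheses of \cite{Na}. Hence no fixed power of $\lambda$ can be gained in \eqref{eq:Na} under those hypotheses alone.

Next let $V(y)=(1+|y|^2)^{\alpha/2}+\mathrm{const}$. Then
\[
 \cC=\frac{d\,|B_1|}{(d+2)^2(d+4)}\quad(\alpha<2),\qquad
 \cC=|B_1|\Big(c_0^2-\frac{2c_0d}{d+\alpha}+\frac d{d+2\alpha}\Big)\quad(\alpha>2),
\]
with $c_0=\max\{1,\sigma_0^2\}$. So for light tails, the initial variance affects the leading term only once it exceeds the variance of the noise.

\section{Proofs of the main results}\label{sec:5}

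\subsection{Proof of Proposition \ref{prop:dual}}

The functional $D$ is nonnegative, convex and continuous on $\cH$, with G\^ateaux gradient $\Phi*(P_1^f-\mu_1)$. So the right-hand side of \eqref{eq:dual} has a unique minimizer, which satisfies $f_\lambda=\lambda\Phi*(\mu_1-P_1^\lambda)$. In particular $\|f_\lambda\|=\lambda\gamma_\lambda$.

The function $h_{f_\lambda}$ is continuous, bounded and bounded away from zero. By parabolic $L^p$ theory it solves the backward Kolmogorov equation in $W^{1,2}_{p,\mathrm{loc}}([0,1)\times\R^d)$ for all $p<\infty$, so its gradient is continuous for $t<1$. The It\^o--Krylov formula \cite{Kr} gives $dh_{f_\lambda}(t,X_t)=h_{f_\lambda}(t,X_t)\,u_\lambda(t,X_t)\cdot dW_t$. Hence $u_\lambda\in\mathcal U$ (we set $u_\lambda(1,\cdot)=0$), and $d\mathbb Q^{u_\lambda}/d\mathbb P=e^{f_\lambda(X_1)}/h_{f_\lambda}(0,X_0)$.

Let $\mathbb Q$ be any probability measure on $\Omega$ under which $X_0\sim\mu_0$, and let $\nu$ be the law of $X_1$ under $\mathbb Q$. Then
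\begin{align*}
 2H(\mathbb Q|\mathbb P)&=2H(\mathbb Q|\mathbb Q^{u_\lambda})+2\int f_\lambda\,d(\nu-P_1^\lambda)+2H(P^\lambda|P),\\
 \lambda\gamma(\nu,\mu_1)^2&=\lambda\gamma(\nu,P^\lambda_1)^2-2\int f_\lambda\,d(\nu-P_1^\lambda)+\lambda\gamma_\lambda^2 .
\end{align*}
Add these identities. If $\mathbb Q=\mathbb Q^u$ and $J_\lambda(u)<\infty$, the left-hand sides add up to $J_\lambda(u)$ by Girsanov's theorem. Thus
\[
 J_\lambda(u)\ge J_\lambda(u_\lambda)+2H(Q^u|P^\lambda)+\lambda\gamma(Q^u_1,P^\lambda_1)^2,
\]
and $u_\lambda$ is optimal. The choice $d\mathbb Q/d\mathbb P=(dP^*/dP)(X)$ gives the identity in \eqref{eq:split}, and hence \eqref{eq:dual}. The triangle inequality and Pinsker's inequality give \eqref{eq:near}.

Finally, $2H(P^\lambda|P)+\lambda\gamma_\lambda^2=J^*_\lambda\le2H^*$. So $\{P^\lambda\}$ is tight, and every limit point as $\lambda\to\infty$ is feasible for (S). Lower semicontinuity of the entropy gives $J_\lambda^*\to2H^*$. \qed

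\subsection{The Schr\"odinger potentials at infinity}\label{sec:pot}

From now on (A1) and (A3)--(A5) hold. We call the target \emph{heavy-tailed} in case (Pow), and in case (Exp) with $\alpha<2$. For $\alpha>2$ we put $\Xi=0$ and define $\Psi_1$ and $A$ by \eqref{eq:A}. In that case $A(0)=-1$, and by homogeneity
\[
 \min A=-1+\min_{I(x)\le1}\{I(x)-|x|^2/2\}=-c_0 .
\]

By Girsanov's theorem and It\^o's formula, the transition density from time $0$ to time $1$ is
\begin{gather*}
 p(x,y)=(2\pi)^{-d/2}e^{-|x-y|^2/2+U(y)-U(x)+r(x,y)},\\
 e^{r(x,y)}=\mathbb E\exp\Big\{-\frac12\int_0^1(|b|^2+\operatorname{div}b)\big((1-t)x+ty+W_t-tW_1\big)dt\Big\}.
\end{gather*}
The function $r$ and all its derivatives are bounded. Put $k(x,y)=x\cdot y+r(x,y)$ and $\ell(y)=|y|^2/2-U(y)$.

Both $\log p$ and $V$ are $\mu_0\otimes\mu_1$-integrable, so $H^*<\infty$. By the structure theorem for Schr\"odinger bridges (\cite{Le}, \cite[Theorem 2.1]{Nu}), $P^*$ is the mixture of the bridges of $P$ with respect to a coupling
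\[
 \pi(dx,dy)=e^{k(x,y)-\chi(x)-\psi(y)}\mu_0(dx)\mu_1(dy),\qquad\chi\in L^1(\mu_0),\ \psi\in L^1(\mu_1),
\]
of $\mu_0$ and $\mu_1$. We take the versions that satisfy, at every point,
\begin{equation}\label{eq:schr}
 \chi(x)=\log\int e^{k(x,\cdot)-\psi}d\mu_1,\qquad\psi=\psi^{\R^d},\quad\text{where }\ \psi^S(y):=\log\int_Se^{k(\cdot,y)-\chi}d\mu_0 .
\end{equation}
Each of $\chi,\psi$ is a convex function plus a bounded one, and is bounded below by $-C(1+|\cdot|)$. Since $\psi$ is finite a.e., it is finite everywhere. The same holds for $\chi$ if $\mu_0$ has a positive density. If $\alpha\ge2$, the lower bound on $\psi$ gives $\chi(x)\le C(1+|x|^2)$, and it gives $\chi(x)=o(|x|^2)$ if $\alpha>2$.

Put $g=\ell-V-\psi$ and $h(x)=\int p(x,y)e^{g(y)}dy$. Then $\log h(x)\ge-C(1+|x|^2)$. The conditional laws of $\pi$ are
\[
 \pi^x(dy)=p(x,y)e^{g(y)}h(x)^{-1}dy,\qquad\pi_y(dx)=e^{k(x,y)-\chi(x)-\psi(y)}\mu_0(dx).
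\]
Let $\bar x(y)$ be the mean of $\pi_y$. The next proof uses the log-concavity of conditional laws, as in Chewi and Pooladian \cite{CP}, and a comparison argument for order-preserving maps of the type used by Thompson \cite{Th}.

\begin{lem}\label{lem:pot}
\begin{enumerate}
\item[(i)] Each central absolute moment of $\pi_y$ is bounded in $y$. The function $\psi$ is smooth, and $\nabla\psi-\bar x$ and $\nabla^j\psi$, $j\ge2$, are bounded.
\item[(ii)] For heavy tails, $\bar x(y)=o(|y|)$ and $\psi(y)=o(|y|^2)$.
\item[(iii)] If $\alpha=2$, then \eqref{eq:system} has exactly one nonnegative continuous $2$-homogeneous solution. In all cases $|g(y)|\le C(1+|y|^q)$, and $t^{-q}g(t\,\cdot)\to G$ locally uniformly as $t\to\infty$.
\item[(iv)] Let $\alpha\ge2$. For $1<t\le2$ there are sets $S=S_\lambda$ with $\mu_0(S^c)\le\lambda^{-t+o(1)}$ such that, uniformly in $y$ and with $C$ independent of $t$,
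\begin{equation}\label{eq:psiup}
 L^{-1}\psi^S(\sqrt L\,y)\le\Psi_1(y)+\big(C(t-1)+o(1)\big)(1+|y|).
\end{equation}
For any sets $S=S_\lambda$ with $\mu_0(S^c)\le\lambda^{-1+o(1)}$ we have, locally uniformly in $y$,
\begin{equation}\label{eq:psilow}
 L^{-1}\psi^S(\sqrt L\,y)\ge\Psi_1(y)-o(1).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(i) The moment bound is clear for bounded support. In the other case $\pi_y\propto e^{\phi_y}\varpi_y$, where the probability measure $\varpi_y$ is strongly log-concave and $|\phi_y(x)-\phi_y(x')|\le C(1+|x-x'|)$, both uniformly in $y$. Let $x_y$ be the mean of $\varpi_y$. Gaussian concentration for strongly log-concave measures \cite{Led} gives $\sup_y\int e^{t|x-x_y|}d\varpi_y<\infty$ for all $t$. Jensen's inequality, applied to the normalizing constant, gives $d\pi_y/d\varpi_y\le Ce^{C|x-x_y|}$. The moment bound follows. For the remaining claims, differentiate at $z=0$ the identity
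\[
 \psi(y+z)-\psi(y)-z\cdot\bar x(y)=\log\int e^{z\cdot(x-\bar x(y))+r(x,y+z)-r(x,y)}\pi_y(dx).
\]

(ii) By Jensen's inequality, $\int e^{|\bar x|^2/C}d\mu_1\le\int e^{|x|^2/C}d\mu_0<\infty$ for large $C$. By (i), the oscillation of $\bar x$ on unit balls is bounded. Hence
\[
 |\bar x(y)|^2\le C\Big(1+\sup_{|y'-y|\le1}|V(y')|\Big)=o(|y|^2).
\]
Integrating $\nabla\psi=\bar x+O(1)$ gives the claim on $\psi$.

(iii) By (i), $|\psi(y)|\le C(1+|y|^2)$. Together with (ii), this settles all cases except $\alpha=2$, where we must show $t^{-2}\psi(t\,\cdot)\to\Psi$. If $\mu_0$ has bounded support, then $\psi(y)=O(1+|y|)$, and \eqref{eq:system} reads $\Psi=0$, $\Xi=(N^2)^*$. So assume the second alternative in (A4).

The functions $t^{-2}\chi(t\,\cdot)$ and $t^{-2}\psi(t\,\cdot)$ are locally bounded, and convex up to $O(t^{-2})$. So they have locally uniform subsequential limits as $t\to\infty$. These limits lie between $0$ and $C|\cdot|^2$. Laplace's method in \eqref{eq:schr} shows that each limit pair solves \eqref{eq:system}; the tails of the integrals are negligible because $\chi,\psi\ge-C(1+|\cdot|)$. Thus each limit of $t^{-2}\psi(t\,\cdot)$ is a fixed point of the order-preserving map
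\[
 \cT\phi=\big(I+(N^2+\phi)^*\big)^* .
\]
The set of these limits is invariant under $\phi\mapsto t^{-2}\phi(t\,\cdot)$. Its pointwise supremum $\Psi'$ and infimum $\Psi''$ are therefore $2$-homogeneous, and they satisfy $\Psi'\le\cT\Psi'$ and $\Psi''\ge\cT\Psi''$.

We claim that these two inequalities imply $\Psi'\le\Psi''$, for any $2$-homogeneous functions $\Psi',\Psi''$ between $0$ and $C|\cdot|^2$. This gives convergence, existence and uniqueness at once. Let $\theta\ge1$ be the least number with $N^2+\Psi'\le\theta(N^2+\Psi'')$. For $2$-homogeneous $\phi$ one has $(\theta\phi)^*=\phi^*/\theta$. Hence
\[
 I+(N^2+\Psi')^*\ge\theta^{-1}\big(I+(N^2+\Psi'')^*\big),
\]
and so $\Psi'\le\cT\Psi'\le\theta\cT\Psi''\le\theta\Psi''$. Choose $\delta\in(0,1)$ with $N^2\ge\delta(N^2+\Psi'')$. Then $N^2+\Psi'\le(\theta-(\theta-1)\delta)(N^2+\Psi'')$, which forces $\theta=1$.

(iv) For bounded support, $\chi$ is bounded on the support. So $\psi^S(y)=O(1+|y|)$ whenever $\mu_0(S)\ge1/2$, and both claims hold, the first with $S=\R^d$.

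In the other case, $L^{-1}(U_0+U_1)(\sqrt L\,\cdot)\to I$ and $L^{-1}\chi(\sqrt L\,\cdot)\to\Xi$ locally uniformly. Take $S=\sqrt L\{I\le t\}$. Then $\mu_0(S^c)\le\lambda^{-t+o(1)}$, and the left-hand side of \eqref{eq:psiup} is at most $\max_{I(x)\le t}\{x\cdot y-I(x)-\Xi(x)\}+o(1)$. By homogeneity this maximum is at most $\Psi_1(y)+C(t-1)|y|$.

For \eqref{eq:psilow}, take a closed ball $B\subset\{I<1\}$. The density of $\mu_0$ on $\sqrt LB$ is at least $\lambda^{-1+\delta}$ for some $\delta>0$. So $S$ contains a proportion $1-o(1)$ of the volume of $\sqrt LB$. Hence
\[
 L^{-1}\psi^S(\sqrt L\,y)\ge\min_{x\in B}\{x\cdot y-I(x)-\Xi(x)\}-o(1),
\]
uniformly in $y$. For $y$ in a bounded set, finitely many small balls approximate $\Psi_1(y)$ in this way to any given accuracy.
\end{proof}

Next we rewrite $D$. For a bounded continuous $f$ and a constant $c'$, put
\[
 w=f-g+c',\qquad v(x)=\log\int e^wd\pi^x,\qquad\Theta(t)=e^t-1-t .
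\]
Then $dP^f/dP^*=e^{w(X_1)-v(X_0)}$, and so
\begin{equation}\label{eq:D}
 D(f)=\int\big(v(x)-w(y)\big)d\pi=\int\Theta\big(w(y)-v(x)\big)d\pi .
\end{equation}
For Borel sets $S,E$, the definitions give
\begin{equation}\label{eq:mass}
 \int_{S\times E}e^{w(y)}d\pi=\int_E\exp\{f+c'-\ell+\psi^S\}\,dy .
\end{equation}
We bound the first integral in \eqref{eq:D} as follows. On $S$ we use $v\le\int e^wd\pi^x-1$. On $S^c$ we use $v(x)-w(y)\le2\|f\|_\infty-\log h(x)+g(y)$. This yields
\begin{equation}\label{eq:Dup}
 D(f)\le\int_{S\times\R^d}\Theta(w(y))\,d\pi+C\int_{S^c\times\R^d}\big(\|f\|_\infty+1+|x|^2+|y|^q\big)d\pi .
\end{equation}
If $\alpha\ge2$, $\|f\|_\infty\le L^C$ and $\mu_0(S^c)\le\lambda^{-t+o(1)}$ with $t>1$, then the last term is $o(1/\lambda)$ by H\"older's inequality, since $\pi$ has moments of all orders.

By \eqref{eq:D}, the entropy controls only the difference $w(y)-v(x)$. The next lemma controls each term separately.

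\begin{lem}\label{lem:rigid}
Let $f$ depend on $\lambda$, with $D(f)\to0$ along a sequence $\lambda\to\infty$. Choose $c'$ so that $0$ is a median of $w$ under $\mu_1$. Then $w\to0$ in $\mu_1$-probability and $v\to0$ in $\mu_0$-probability. If $\alpha\ge2$ and $D(f)\le\lambda^{-1+o(1)}$, then
\begin{equation}\label{eq:rigid}
 \int(w^2\wedge1)\,d\mu_1+\int(v^2\wedge1)\,d\mu_0\le\lambda^{-1+o(1)} .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:D}, $w(y)-v(x)\to0$ in $\pi$-probability, and hence in probability under $\mu_0\otimes\mu_1\ll\pi$. So $w(y)-w(y')\to0$ in $\mu_1\otimes\mu_1$-probability. The choice of the median gives the first claim.

Let $\bar w,\bar v$ be the truncations of $w,v$ at $\pm1$. Then $(\bar w-\bar v)^2\le C\Theta(w-v)$. Put $\phi(y)=\int\bar v\,d\pi_y$. Its gradient is the covariance of $\bar v(x)$ and $x+\nabla_yr(x,y)$ under $\pi_y$. Lemma \ref{lem:pot}(i) and the Cauchy--Schwarz inequality give
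\[
 \int\big(|\nabla\phi|^2+(\phi-\bar w)^2\big)d\mu_1\le C\int(\bar v(x)-\bar w(y))^2d\pi\le CD(f).
\]
For $y\in R\Gamma$, $y'\in B_1$ and $t\in[0,1]$, put $y_t=(1-t)y'+ty$. Since $V(R\,\cdot)/L\to N^\alpha$ locally uniformly, we have $V(y_t)\le V(y)+o(L)$ uniformly. Also $R=\lambda^{o(1)}$. Therefore
\begin{align*}
 \int_{B_1}\int_{R\Gamma}(\phi(y)-\phi(y'))^2\rho_1(y)\,dy\,dy'
 &\le\lambda^{o(1)}\int_0^1\!\int_{B_1}\int_{R\Gamma}(|\nabla\phi|^2\rho_1)(y_t)\,dy\,dy'\,dt\\
 &\le\lambda^{o(1)}D(f).
\end{align*}
In the last step we substituted $y_t$ for $y$ when $t\ge1/2$, and for $y'$ when $t<1/2$. Since $|\phi|\le1$ and $\mu_1((R\Gamma)^c)\le\lambda^{-1+o(1)}$, the $\mu_1$-variance of $\phi$ is at most $\lambda^{-1+o(1)}$. The same is then true of $\bar w$. A mean and a median differ by at most one standard deviation, so $\int\bar w^2d\mu_1\le\lambda^{-1+o(1)}$. Finally, $\int\bar v^2d\mu_0\le2\int\bar w^2d\mu_1+CD(f)$.
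\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $a=R^q$, so that $\omega_\lambda=a^2R^d/(\kappa\lambda)$. Note that $a=L$ if $\alpha\ge2$, while $a/L\to\infty$ for heavy tails. For heavy tails we also put
\[
 m_\lambda(y)=\kappa\lambda\rho_1(Ry)/a .
\]
In case (Pow), $m_\lambda$ converges to $m:=N^{-\beta}$, locally uniformly away from $0$. In case (Exp), it converges locally uniformly away from the null set $\{N=1\}$ to the function $m$ that equals $\infty$ on $\Gamma$ and $0$ elsewhere. We use the convention $\infty\cdot0=0$.

For $t\in\R$ and $m\in[0,\infty]$, the minimum of $F^2+2m(t-F)$ over $F\le t$ equals $t^2-(t-m)_+^2$, and it is attained at $F=t\wedge m$. Hence in both heavy-tailed cases
\begin{equation}\label{eq:obstacle}
 \cC=\inf_{c\in\R}\ \inf_{F\le G-c}\int\big\{F^2+2m(G-c-F)\big\}dy .
\end{equation}

\medskip
Step (i). We begin the proof of the lower bound. Pass to a sequence along which $\Delta_\lambda/\omega_\lambda$ tends to its lower limit, which we may assume finite. Let $f=f_\lambda$ and $F_\lambda=f(R\,\cdot)/a$. By \eqref{eq:dual} and Proposition \ref{prop:norm}(i), along a subsequence $F_\lambda\to F$ weakly in $L^2$, and
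\begin{equation}\label{eq:lsc}
 \liminf\frac{\|f\|^2}{\lambda\omega_\lambda}\ge\int F^2,\qquad D(f)=O(\omega_\lambda).
\end{equation}
Write the constant in Lemma \ref{lem:rigid} as $c'=ac_\lambda$. By Lemma \ref{lem:pot}(iii),
\[
 w(R\,\cdot)/a=F_\lambda+c_\lambda-G+o(1)\qquad\text{locally uniformly}.
\]

\medskip
Step (ii). We prove the lower bound for heavy tails. For $\mu_0$-a.e.\ $x$,
\begin{equation}\label{eq:vchi}
 v(x)+\chi(x)=\log\int e^{k(x,\cdot)-\psi+w}d\mu_1=\log\int e^{k(x,y)-\ell(y)+f(y)+ac_\lambda}dy .
\end{equation}
By Lemma \ref{lem:rigid} there are such points $x_\lambda$ for which $x_\lambda$, $\chi(x_\lambda)$ and $v(x_\lambda)$ stay bounded. Let $E$ be a bounded set of positive measure. Take $x=x_\lambda$, restrict the last integral to $RE$, and apply Jensen's inequality. This gives
\begin{equation}\label{eq:obs1}
 \int_E(F_\lambda+c_\lambda-G)\,dy\le o(1).
\end{equation}
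In particular $c_\lambda$ is bounded above.

Now restrict the first integral in \eqref{eq:vchi} to $B_1\cap\{|w|\le1\}$, whose $\mu_1$-measure is bounded below. We get $v+\chi\ge-C(1+|x|)$. Also $H(\pi_y|\mu_0)\ge0$ gives $\int\chi\,d\pi_y\le y\cdot\bar x(y)-\psi(y)+C$. By Lemma \ref{lem:pot}(i) and (ii), it follows that $\int v\,d\pi_y\ge-o(a)$, uniformly for $y/R$ in a bounded set. Since $\Theta(t)\ge(-t-1)_+$, formula \eqref{eq:D} yields, for each fixed $M$,
\[
 \frac{D(f)}{\omega_\lambda}\ge\int_{B_M}m_\lambda\,\big(G-c_\lambda-F_\lambda-o(1)\big)_+dy .
\]
Let $0\le\phi\le m$ be bounded, with compact support in $\R^d\setminus\{0\}$ in case (Pow) and in $\Gamma$ in case (Exp). Then $m_\lambda\ge(1-o(1))\phi$, so
\[
 \int\phi\,(G-c_\lambda-F_\lambda)\,dy\le D(f)/\omega_\lambda+o(1).
\]
Thus $c_\lambda$ is also bounded below, and we may assume $c_\lambda\to c$. By \eqref{eq:obs1}, $F\le G-c$ a.e. Letting $\phi\uparrow m$ gives $\liminf D(f)/\omega_\lambda\ge\int m(G-c-F)$. The lower bound now follows from \eqref{eq:dual}, \eqref{eq:lsc} and \eqref{eq:obstacle}.

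\medskip
Step (iii). We prove the lower bound for $\alpha\ge2$. Here $\omega_\lambda=\lambda^{-1+o(1)}$, so \eqref{eq:rigid} holds. For $t<1$ we have $\rho_1\ge\lambda^{-t^\alpha-o(1)}$ on $tR\Gamma$. Hence $F_\lambda+c_\lambda\to G$ in measure on $\Gamma$. As $F_\lambda$ is bounded in $L^2$, the numbers $c_\lambda$ are bounded. We may assume $c_\lambda\to c$, and then
\[
 F=G-c\quad\text{a.e. on }\Gamma .
\]

Let $S=\{|v|\le1\}$. By \eqref{eq:rigid}, $\mu_0(S^c)\le\lambda^{-1+o(1)}$. For $x\in S$ we have $e^{w(y)}\le C(1+\Theta(w(y)-v(x)))$. So \eqref{eq:mass} gives
\[
 \int_{(R\Gamma)^c}\exp\{f+Lc_\lambda-\ell+\psi^S\}\,dy\le C\mu_1((R\Gamma)^c)+CD(f)\le\lambda^{-1+o(1)} .
\]
Let $E$ be a bounded set of positive measure such that $\sqrt LE$ does not meet $R\Gamma$ for large $\lambda$. Jensen's inequality on $\sqrt LE$ and \eqref{eq:psilow} give
\[
 \int_E\big\{L^{-1}f(\sqrt L\,y)+c_\lambda-A(y)\big\}dy\le o(1).
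\]
If $\alpha=2$, then $R=\sqrt L$ and we obtain $F\le A-c$ a.e.\ on $\Gamma^c$. Hence $\int F^2\ge\cC$.

If $\alpha>2$, then $R/\sqrt L\to0$, so $L^{-1}f(\sqrt L\,\cdot)\to0$ in $L^2$. Any closed ball not containing $0$ can serve as $E$. Thus $c\le\min A=-c_0$, and $\int F^2\ge\int_\Gamma(-c-N^\alpha)^2\ge\cC$. In both cases \eqref{eq:lsc} completes the proof of the lower bound.

\medskip
Step (iv). From now on (A6) holds. In \eqref{eq:dual} we use test functions of the form
\begin{equation}\label{eq:test}
 f(y)=\zeta(y/R)\,(g(y)-ac)+aZ(y/R),\qquad w=f-g+ac,
\end{equation}
where $c\in\R$ and $\zeta,Z\in C_c^\infty(\R^d)$ are fixed, with $0\le\zeta\le1$. By Lemma \ref{lem:pot}, $f(R\,\cdot)/a$ converges uniformly to $F:=\zeta(G-c)+Z$. By (A6) and Lemma \ref{lem:pot}(i), $\nabla^jg=o(a)$ on the support of $f$ for $1\le j\le s$. Hence $\|\nabla^sf\|_\infty=o(a)$, and Proposition \ref{prop:norm}(ii) gives
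\begin{equation}\label{eq:normlim}
 \|f\|^2/(\lambda\omega_\lambda)\to\int F^2 .
\end{equation}

We first treat heavy tails. Fix $c$ and put $F_c=(G-c)\wedge m$. Take $M$ so large that $\Gamma\subset B_{M-1}$, $|F_c|\le1/2$ outside $B_M$, and $M^2\ge8(|c|+2)$. Let $\zeta=1$ on $B_M$, with support in $B_{2M}$.

The nonnegative function $G-c-F_c$ vanishes near $0$ in case (Pow), and on $\Gamma$ in case (Exp). By truncation and mollification, we find smooth $Y_n\ge0$ that vanish near $0$, respectively near $\overline\Gamma$. They converge to $G-c-F_c$ boundedly a.e.\ on $B_{2M}$, and uniformly on $B_{2M}\setminus B_M$. In case (Pow) we take the neighborhood of $0$ independent of $n$. Let $Z=-\zeta Y_n$, with $n$ so large that $|F|\le1$ outside $B_M$.

On $B_{MR}$ we have $w=-aY_n(\cdot/R)\le0$, so $\Theta(w)\le aY_n(\cdot/R)$. Outside $B_{MR}$ we have $|f+ac|\le|y|^2/8$ and $\ell-\psi\ge|y|^2/4$ for large $\lambda$. There $\Theta(w)\le e^w+C|y|^2$, with $C$ independent of $M$ and $n$. By \eqref{eq:mass},
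\[
 \int_{B_{MR}^c}e^wd\mu_1\le\int_{B_{MR}^c}e^{-|y|^2/8}dy=o(\omega_\lambda).
\]
Thus \eqref{eq:Dup} with $S=\R^d$ gives
\[
 \limsup\frac{D(f)}{\omega_\lambda}\le\int_{B_M}mY_n\,dy+C\int_{B_M^c}m|y|^2dy .
\]
In case (Pow) we used dominated convergence, with $\beta>d+2$. In case (Exp) the right-hand side is zero, and we used $\int_{(tR\Gamma)^c}|y|^2d\mu_1=o(1/\lambda)$ for $t>1$. Combine this bound with \eqref{eq:normlim}, and let $n\to\infty$ and then $M\to\infty$. We get
\[
 \limsup\Delta_\lambda/\omega_\lambda\le\int\{F_c^2+2m(G-c-F_c)\}\,dy .
\]
The infimum over $c$ is $\cC$.

\medskip
Step (v). We prove the upper bound for $\alpha\ge2$. Fix $\eps\in(0,1)$. In \eqref{eq:test}, take $\zeta=1$ on $(1+\eps)\Gamma$ and $\zeta=0$ outside $(1+2\eps)\Gamma$.

If $\alpha=2$, fix any $c$. Since $A$ is continuous and tends to infinity, mollifying $\min\{0,A-c-2\eps\}$ gives $F_1\in C_c^\infty$ within distance $\eps$ of that function. In particular $F_1\le A-c-\eps$. Take $Z=(1-\zeta)F_1$. As $\Psi_1\le\Psi$, we have $A-G\ge N^2-1$. Therefore
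\[
 F+c=\zeta G+(1-\zeta)(F_1+c)\le A-\eps\quad\text{outside }(1+\eps)\Gamma .
\]

If $\alpha>2$, take $c=-c_0-\eps$ and $Z=0$. Then $F+c\le-1-\eps=A(0)-\eps$ outside $(1+\eps)\Gamma$. Moreover $y/\sqrt L\to0$ uniformly on the support of $f$, and $c\le A-\eps$ everywhere.

In both cases $w=0$ on $E_\lambda:=(1+\eps)R\Gamma$, and
\begin{equation}\label{eq:below}
 \|f\|_\infty\le CL,\qquad f(y)+Lc\le L\big(A(y/\sqrt L)-\eps+o(1)\big)\quad\text{uniformly on }E_\lambda^c .
\end{equation}
Since $A(y)\sim|y|^2/2$ at infinity, these two bounds give $\delta>0$ such that $f(y)+Lc\le LA(y/\sqrt L)-\delta(L+|y|^2)$ on $E_\lambda^c$. Take $S$ as in \eqref{eq:psiup}, with $t>1$ close enough to $1$. By \eqref{eq:A} and \eqref{eq:mass},
\[
 \int_{S\times E_\lambda^c}e^wd\pi\le\int\exp\{-L-\tfrac\delta2(L+|y|^2)\}\,dy=o(1/\lambda).
\]
Also $\int_{E_\lambda^c}|w|\,d\mu_1\le\lambda^{-(1+\eps)^\alpha+o(1)}$. So \eqref{eq:Dup} gives
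\begin{equation}\label{eq:inside}
 D(f)\le\int_{E_\lambda}\Theta(w)\,d\mu_1+o(1/\lambda),
\end{equation}
and the integral vanishes. With \eqref{eq:normlim} we obtain $\limsup\Delta_\lambda/\omega_\lambda\le\int F^2$. As $\eps\to0$, this integral tends to $\cC$ if $\alpha>2$, and to the expression in braces in \eqref{eq:C} if $\alpha=2$. The first limit in \eqref{eq:main} is proved.

\medskip
Step (vi). Testing \eqref{eq:dual} at $t\lambda$ with $f_\lambda$ gives
\[
 t\lambda\Delta_{t\lambda}-\lambda\Delta_\lambda\le2(t-1)\lambda D_\lambda,\qquad t>0 .
\]
Since $t\omega_{t\lambda}/\omega_\lambda\to t^\vartheta$, it follows that $(t^\vartheta-1)\cC+o(1)\le2(t-1)D_\lambda/\omega_\lambda$. Letting $t\downarrow1$ and $t\uparrow1$ proves the third limit in \eqref{eq:main}. The second follows from \eqref{eq:split}, and the last assertion of the theorem follows from \eqref{eq:near}. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

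Write $\cN=\cN(0,\Sigma)$. On balls of radius $O(\sqrt L)$, the ratio of the densities of $\mu_1$ and $\cN$ is $\lambda^{o(1)}$. In Steps (i) and (ii), $g$ is quadratic, so $\kappa^{-1}\Phi*g=g+c_1$ for a constant $c_1$.

\medskip
Step (i). We prove the lower bound in (i). We keep the notation of Steps (i) and (iii) of the previous proof. It suffices to show that $F=G-c$ on the larger set $\widetilde\Gamma$. Put
\[
 \tilde w=f-\kappa^{-1}\Phi*\big((g-c_1-Lc_\lambda)1_{B_{2L}}\big)\in\cH .
\]
Then $\|\tilde w\|_\infty\le\|\tilde w\|\le L^C$, and $|\tilde w-w|\le e^{-L^2/C}$ on $B_L$. Apply \eqref{eq:rigid} on $\sqrt L\,\Gamma$, and use $\cN((\sqrt L\,\Gamma)^c)\le\lambda^{-1+o(1)}$. We get $\langle T\tilde w,\tilde w\rangle\le\lambda^{-1+o(1)}$. For $t<1$ it follows that $\|\Pi_{tL}\tilde w\|^2\le\lambda^t\langle T\tilde w,\tilde w\rangle\to0$. Now
\[
 |\tilde w(y)|\le\|\Pi_{tL}\tilde w\|+\|\tilde w\|\,\|(1-\Pi_{tL})K_y\| .
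\]
By Proposition \ref{prop:loc}, $w(\sqrt L\,\cdot)\to0$ locally uniformly in $\widetilde\Gamma$. Hence $F=G-c$ there.

\medskip
Step (ii). We prove the upper bound in (i). Carry out the construction in Step (v) of the previous proof with $\widetilde\Gamma$ in place of $\Gamma$, and call the resulting functions $f_0,w_0$. Since $\widetilde\Gamma\supset\Gamma$, the bounds \eqref{eq:below} hold with $E_\lambda=(1+\eps)\sqrt L\,\widetilde\Gamma$. The function $w_0$ vanishes on $E_\lambda$ and satisfies $|w_0(y)|\le C|y|^2$. With $\Pi=\Pi_{(1+\eps)L}$, put
\[
 f=\kappa^{-1}\Phi*f_0-f_1,\qquad f_1=\kappa^{-1}\int w_0(y)\,\Pi K_y\,dy .
\]
Proposition \ref{prop:loc} gives $\|f_1\|\to0$. Since $\widehat\Phi\le\kappa$, we have $\|\Phi*f_0\|^2\le\kappa\int f_0^2$. Hence $\limsup\|f\|^2/(\lambda\omega_\lambda)\le\int F^2$.

The Hessian of $f_0$ is bounded uniformly in $\lambda$, so $f=f_0+O(1)$. Consequently $w:=f-g+Lc-c_1$ equals $w_0+O(1)$, and the proof of \eqref{eq:inside} applies to $f$ and $w$. Pointwise,
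\[
 w=\kappa^{-1}\Phi*w_0-f_1=\kappa^{-1}\int w_0(y)\,(1-\Pi)K_y\,dy .
\]
The squared $L^2(\cN)$-norm of $(1-\Pi)K_y$ is at most $\lambda^{-1-\eps}$. It is also at most $\langle TK_y,K_y\rangle\le e^{-|y|^2/C}$. Minkowski's inequality therefore gives $\int w^2d\cN\le\lambda^{-1-\eps+o(1)}$. As $w$ is bounded on $E_\lambda$,
\[
 \int_{E_\lambda}\Theta(w)\,d\mu_1\le C\int_{E_\lambda}w^2d\mu_1=o(1/\lambda).
\]
So $D(f)=o(1/\lambda)$. Letting $\eps\to0$ and optimizing over $c$ gives $\limsup\Delta_\lambda/\omega_\lambda\le\cC(\widetilde\Gamma)$. Step (vi) of the previous proof applies unchanged, and (i) follows.

\medskip
Step (iii). We prove the lower bound in (ii). Since $U=0$ and $r=0$, the potential $g$ is a quadratic polynomial plus $\log(\Lambda_1/\Lambda_0)$, where
\[
 \Lambda_0(y)=e^{\psi(y)}=\int e^{x\cdot y-\chi(x)}\mu_0(dx),\qquad
 \Lambda_1(y)=\int e^{(y-x/2)\cdot\Sigma^{-1}x}\nu(dx).
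\]
Both functions are entire on $\mathbb C^d$ and bounded by $Ce^{C|z|^2}$.

As $g$ is smooth and not quadratic, there is a unit vector $\mathbf e$ such that $t\mapsto g(t\mathbf e)$ is not a polynomial of degree at most two. By Hadamard's factorization theorem, the functions $t\mapsto\Lambda_0(t\mathbf e)$ and $t\mapsto\Lambda_1(t\mathbf e)$ cannot have the same zeros with the same multiplicities. Let $\partial$ be the derivative in the direction $\mathbf e$. Then the meromorphic function $t\mapsto\partial g(t\mathbf e)$ has a pole with nonzero residue. With $\Lambda=\Lambda_0\Lambda_1$, the product $\Lambda\,\partial g$ is entire and bounded by $Ce^{C|z|^2}$. Integrating around the pole, we find constants $M,C$ such that
\begin{equation}\label{eq:pole}
 \sup_{|z|\le M}|\Lambda\,\partial(f-g)|(z)\ge1/C\qquad\text{for every entire }f .
\end{equation}

Take $f=f_\lambda$, so that $\|f\|^2\le2H^*\lambda$. By Fourier inversion and the Cauchy--Schwarz inequality, $f$ is entire and $|f(y+iy')|\le\|f\|e^{2\tau|y'|^2}$. Next use \eqref{eq:D} with $w=f-g$. Since $|t|\le C(\sqrt{\Theta(t)}+\Theta(t))$, we get $\int|w(y)-v(x)|\,d\pi\le C\sqrt{D_\lambda}$. For $x$ in a fixed ball of positive $\mu_0$-measure, the density of $\pi^x$ is at least $e^{-C(1+|y|^2)}$. So for some point $x_\lambda$,
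\begin{equation}\label{eq:L1}
 \int|f-g-v(x_\lambda)|\,e^{-C|y|^2}dy\le C\sqrt{D_\lambda}.
\end{equation}

Put $\varphi(z)=e^{-n\sum_jz_j^2}\,\Lambda(z)\,\partial(f-g)(z)$, with a large constant $n$. Then $|\varphi(y+iy')|\le C\sqrt\lambda\,e^{-|y|^2+C|y'|^2}$. A contour shift gives the first of the following bounds. An integration by parts and \eqref{eq:L1} give the second:
\[
 |\widehat\varphi(\xi)|\le C\sqrt\lambda\,e^{-|\xi|^2/C},\qquad|\widehat\varphi(\xi)|\le C(1+|\xi|)\sqrt{D_\lambda}.
\]
Use the first bound when $|\xi|$ exceeds a large multiple of $\sqrt L$, and the second otherwise. Then
\[
 \sup_{|z|\le M}|\varphi(z)|\le\int|\widehat\varphi(\xi)|e^{M|\xi|}d\xi\le e^{C\sqrt L}\sqrt{D_\lambda}+o(1).
\]
Comparison with \eqref{eq:pole} gives $D_\lambda\ge e^{-C\sqrt L}$.

\medskip
Step (iv). We prove the upper bound in (ii). For $j=0,1$, the function $y'\mapsto\Lambda_j(y+iy')/\Lambda_j(y)$ is the characteristic function of a law with mean $O(1+|y|)$ and uniformly bounded variance. For $j=0$ this is Lemma \ref{lem:pot}(i). After centering, this characteristic function is within $1/2$ of $1$ for $|y'|\le\delta$, with $\delta>0$ independent of $y$. So $g$ extends holomorphically to the tube $|y'|<\delta$, where $|g(y+iy')|\le C(1+|y|^2)$.

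We use a Gaussian-windowed Dirichlet kernel, a standard device in sampling theory:
\[
 \eta(y)=(2\pi)^{-d}\,\Phi(y)\int_{|\xi|^2\le\tau L}e^{i\xi\cdot y}d\xi .
\]
A Gaussian integration gives $\|\Phi\,e^{i\xi\cdot}\|^2=e^{|\xi|^2/(2\tau)}$, so $\|\eta\|^2\le\lambda^{1/2+o(1)}$. For smooth $\phi$ whose derivatives grow at most polynomially, Fourier inversion gives
\begin{equation}\label{eq:window}
 \phi(y)-\eta*\phi(y)=(2\pi)^{-d}\int_{|\xi|^2>\tau L}\widehat{\phi_y}(\xi)\,d\xi,\qquad\phi_y=\Phi\cdot\phi(y-\cdot).
\end{equation}
Take $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_2$. Put $f_0=\zeta(\cdot/L)g$, $f=\eta*f_0$ and $w=f-g$. Then $\|f\|^2\le\|\eta\|^2\|f_0\|_{L^1}^2\le\lambda^{1/2+o(1)}$.

Every derivative of $f_0$ is $O(L^2)$, so \eqref{eq:window} gives $\|f-f_0\|_\infty\to0$. Thus $\|f\|_\infty\le CL^2$ and $f\le g_++1$. For $\phi=g$, a contour shift gives $|\widehat{g_y}(\xi)|\le C(1+|y|^2)e^{-\delta|\xi|/2}$. Also $|\eta*(g-f_0)|\le e^{-L^2/C}$ on $B_L$. Hence
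\[
 |w|\le e^{-\sqrt L/C}\quad\text{on }B_L .
\]
Apply \eqref{eq:Dup} with $S=B_{L^{3/4}}$, for which $\mu_0(S^c)\le\lambda^{-2}$. We have $e^w\le e(1+e^{-g})$, and $1/h\le e^{CL^{3/2}}$ on $S$. Therefore
\[
 \int_{S\times B_L^c}\Theta(w)\,d\pi\le\int_{B_L^c}(e+|w|)\,d\mu_1+e\int_S\int_{B_L^c}\frac{p(x,y)}{h(x)}\,dy\,\mu_0(dx)\le e^{-L^2/C}.
\]
It follows that $D(f)\le e^{-\sqrt L/C}$, and \eqref{eq:dual} gives $\Delta_\lambda\le e^{-\sqrt L/C}$. \qed

\end{document}
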